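# A Constant-Factor Policy for Dynamic Inventory Repositioning with Bounded Cost Spread, and a Nearly Matching Hardness Result

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rental network model of Benjaafar, Jiang, Li, and Li, in which an operator moves units among locations to balance repositioning costs against lost sales. Let the cost spread $\kappa$ be the largest unit repositioning cost divided by the smallest unit cost of a move or a lost sale. When rentals last one period, we give a policy whose expected cost is at most $(4+\varepsilon)\kappa$ times the optimum. For longer rentals with an origin-independent return rate and a common lost sales penalty, the factor is $(6+\varepsilon)\kappa$, or $(8+\varepsilon)\kappa$ if units are indivisible. These bounds hold for any number of locations and units and for arbitrarily correlated, nonstationary demand. The policy needs a simulator of the demand process and must observe unserved requests. Its expected running time is polynomial in the number of locations, the effective horizon, $1/\varepsilon$, and the ratio of penalties to costs (and, for indivisible units, the number of requests). The dependence on $\kappa$ is nearly the best possible for general, asymmetric costs. Unless PSPACE = BPP, no polynomial-time policy achieves the factor $\kappa^{1-\theta}$ for any fixed $\theta>0$, even when periods are independent and the dynamic program is convex.

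**Keywords:** rental networks • inventory repositioning • approximation algorithms • distributional paging • computational complexity

## 1. Introduction

In a one-way rental service, customers take a unit from one location and leave it at another. Inventory drifts away from where it is needed, and the operator must either pay to move it or lose sales. Benjaafar et al. (2022) formulate this problem as a dynamic program on a general network. They describe the optimal policy through a no-repositioning region and design a cutting-plane algorithm that converges in the limit. They test that algorithm on up to 10 locations and handle larger networks with a clustering heuristic.

This leaves a basic question open. Can one efficiently compute a policy whose cost is provably close to the optimum on a large network? The optimal cost can be a tiny fraction of revenue, so revenue guarantees do not answer the question. Nor do the usual heuristics, whose cost can exceed the optimum by an unbounded factor with only two locations (Example 1).

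We show that the answer is governed by the spread $\kappa$ of the cost parameters, not by the size of the network.

- **A policy with a dimension-free guarantee.** For one-period rentals, our *stress-test policy* costs at most $(1+\varepsilon)\,2(1+\kappa)$ times the optimum (Theorem 2). With equal repositioning costs, and penalties at least that large, the factor is essentially 4. The same theorem covers ongoing rentals and indivisible units, with a constant that depends on the return process and on the spread of the penalties. It requires no convexity, stationarity, or independence. To our knowledge, this is the first polynomial-time policy for the model with a cost ratio independent of the number of locations, the fleet size, the horizon, and the demand distribution.

- **A nearly matching lower bound.** For every fixed $\theta>0$, approximating the optimal cost within a factor $\kappa^{1-\theta}$ is PSPACE-hard (Theorem 3). The hard instances have asymmetric costs and nonstationary demand, and they satisfy both convexity assumptions of Benjaafar et al. (2022). Convexity therefore does not make the problem tractable.

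The policy has a simple description. Before each period, it tests a tentative allocation against a few simulated demands and covers every shortage that appears. It takes the necessary units from locations chosen by a lottery, which favors locations likely to run out late. No value function is computed.

Section 2 discusses earlier work, and Section 3 states the model. Section 4 presents the policy and its guarantee, and Section 5 develops the potential function behind the guarantee. Section 6 gives the hardness result, and Section 7 concludes. Full proofs are in the Electronic Companion at the end of the paper.

### 1.1. Notation

Vectors are boldface, $\boldsymbol e$ is the all-ones vector, and $\boldsymbol e_i$ is the $i$th unit vector. Maxima, minima, positive parts, and the product $\circ$ act entrywise. For $\boldsymbol x\ge\boldsymbol 0$, we write $|\boldsymbol x|=\sum_i x_i$. Integrals are oriented, so $\int_a^b=-\int_b^a$.

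## 2. Literature Review

Li and Tao (2010) study repositioning between two locations. He et al. (2020) treat general networks by robust optimization, and Benjaafar et al. (2022) do so by convex dynamic programming. Existing performance guarantees are mainly of two kinds. Some are asymptotic, such as those for fluid policies (Braverman et al. 2019), mean-field policies (Akturk et al. 2024), and base-stock policies (Jiang et al. 2025). Others bound revenue in stationary queueing models (Banerjee et al. 2022, Elmachtoub and Shi 2026). Neither kind bounds the ratio of costs on a given finite network.

Our goal is in the spirit of Levi et al. (2007), who obtain a factor of 2 for single-location inventory control with correlated demand. DeValve and Myles (2025) give approximation algorithms for networks with outside replenishment. In a rental network, a unit added at one location must be taken from another, and the difficulty lies in choosing the source.

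For this choice we borrow from paging. Karlin et al. (2000) compare efficient paging rules with the best online rule under a known request distribution. Lund et al. (1999) introduce the *dominating distribution*, an eviction lottery based on pairwise comparisons of next request times, and prove a factor of 4. Pabbaraju and Vakilian (2025) improve the analysis to a factor of 2, which Vakilian (2026) shows is tight for this class of rules. The lottery in our policy is the one of Lund et al., and the factor of 2 in our analysis corresponds to the bound of Pabbaraju and Vakilian. Turning penalties into randomly triggered purchases is also a familiar device (e.g., Meyerson 2001).

The paging results do not apply directly. Here decisions precede demand, demand can be lost, and a lost sale changes later returns. Two policies also generally have different amounts of inventory on hand. We handle these features with a potential function in place of the charging schemes used for paging.

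Related server problems include the stochastic $k$-server problem (Dehghani et al. 2017) and the adversarial $k$-taxi problem (Gupta et al. 2024). In both, every request is served after it is seen. A guarantee against hindsight cannot be dimension-free, even for paging (Fiat et al. 1991). We therefore compare directly with the optimal nonanticipating policy.

Finally, the PSPACE-hardness of sequential decisions under uncertainty goes back to Papadimitriou (1985). Papadimitriou et al. (2024) prove hardness of approximation for online matching with integral decisions. Our reduction must withstand fractional decisions. It uses the interactive proof of Shamir (1992), in the form given by Shen (1992).

## 3. Problem Formulation

There are $n\ge2$ locations, $N$ units, and periods $t=1,\dots,T$, where $T\le\infty$. The discount factor is $\rho\in(0,1]$, and the effective horizon $H=\sum_{t\le T}\rho^{t-1}$ is finite.

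Period $t$ starts with on-hand inventory $\boldsymbol x_t$ and ongoing rentals $\boldsymbol\gamma_t$, indexed by origin. The operator chooses $\boldsymbol y_t\ge\boldsymbol 0$ with $|\boldsymbol y_t|=|\boldsymbol x_t|$. Demand $\boldsymbol d_t\ge\boldsymbol 0$ is then realized, and $\boldsymbol s_t=(\boldsymbol d_t-\boldsymbol y_t)^+$ is lost. Finally, a fraction $p_{t,ij}$ of the rentals from $i$ is returned to $j$. With $\boldsymbol P_t=(p_{t,ij})$,

$$
\begin{aligned}
\boldsymbol x_{t+1}&=(\boldsymbol y_t-\boldsymbol d_t)^++\boldsymbol P_t^{\top}\big(\boldsymbol\gamma_t+\min(\boldsymbol y_t,\boldsymbol d_t)\big),\\
\boldsymbol\gamma_{t+1}&=\big(\boldsymbol\gamma_t+\min(\boldsymbol y_t,\boldsymbol d_t)\big)\circ(\boldsymbol e-\boldsymbol P_t\boldsymbol e).
\end{aligned}
$$

The cost of the period is $C(\boldsymbol y_t-\boldsymbol x_t)+\sum_i\beta_is_{t,i}$. Here $C$ is the minimum cost of a flow with unit costs $c_{ij}$. If $c_{\min}$ and $c_{\max}$ are the extreme costs over $i\ne j$, then

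$$c_{\min}|(\boldsymbol y-\boldsymbol x)^+|\le C(\boldsymbol y-\boldsymbol x)\le c_{\max}|(\boldsymbol y-\boldsymbol x)^+|.\tag{1}$$

We call this the *divisible* model. In the *indivisible* model, inventories and demands are integers. Given the past and $(\boldsymbol d_t,\boldsymbol P_t)$, each rental from $i$ independently ends at $j$ in period $t$ with probability $p_{t,ij}$.

The process $(\boldsymbol d_t,\boldsymbol P_t)$ is exogenous and otherwise arbitrary, subject to $\mathbb E\sum_t\rho^{t-1}|\boldsymbol d_t|<\infty$. The exogenous information $\mathcal G_t$ at the start of period $t$ contains all earlier demands, served or not, all earlier return matrices, and any forecasts. A policy chooses $\boldsymbol y_t$ from this information and may randomize. We assume a simulator that samples the next period conditional on any history. With independent periods, it simply samples $(\boldsymbol d_t,\boldsymbol P_t)$.

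For a given policy, define the discounted number of moves and the discounted lost sales at $i$ by

$$M=\mathbb E\sum_t\rho^{t-1}|(\boldsymbol y_t-\boldsymbol x_t)^+|,\qquad S_i=\mathbb E\sum_t\rho^{t-1}s_{t,i}.$$

Let $v^*$ be the infimum of the expected discounted cost over all policies. We assume that $\underline c=\min\{c_{\min},\beta_{\min}\}$ is positive and set

$$\kappa=c_{\max}/\underline c,\qquad \lambda=\beta_{\max}/\beta_{\min}.$$

Let $p_{\min}\ge0$ be a lower bound on all row sums of all $\boldsymbol P_t$. We need either $p_{\min}>0$ or the following condition, which is also used by Benjaafar et al. (2022).

**Assumption 1.** *In each period, all rows of $\boldsymbol P_t$ have the same, possibly random, sum $p_t$.*

Let $\chi$ be the smallest of the following values that applies:

- $(1-p_{\min})/p_{\min}$, if $p_{\min}>0$;
- $1$, if Assumption 1 holds and units are divisible;
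- $2$, if Assumption 1 holds and units are indivisible.

In particular, $\chi=0$ for one-period rentals.

**Example 1.** Take $n=2$, $c_{12}=c_{21}=1$, $\beta_i=2$, $\rho=1$, and one-period rentals. Suppose one divisible unit starts at location 2, and location 1 receives a round-trip request with probability $1/4$ in each period. Then $v^*\le1$. The myopic policy never moves and pays $T/2$. A lookahead policy that replaces demand by its mean holds at most $1/4$ at location 1 and pays at least $3T/8$. Suppose instead that each location starts with one unit and that single trips alternate between $1\to2$ and $2\to1$. Then $v^*=0$, but restoring any fixed target in every period costs at least $T-1$.

## 4. The Stress-Test Policy

### 4.1. Phantom Rentals and Rounds

Imagine that every lost request starts a *phantom rental*, which returns according to the same law as a real one.[^1] Let $\boldsymbol b_t$ be the total returns in period $t$, real and phantom. This vector does not depend on the policy.

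For a given policy, let $\boldsymbol h_t$ be the phantom part of $\boldsymbol b_t$. Let $G_t$ be the amount of phantom rentals outstanding at the start of period $t$. Then $G_1=0$ and

$$\boldsymbol x_{t+1}+\boldsymbol h_t=\max(\boldsymbol y_t,\boldsymbol d_t)+\boldsymbol b_t-\boldsymbol d_t,\qquad G_{t+1}=G_t+|\boldsymbol s_t|-|\boldsymbol h_t|.\tag{2}$$

If stars denote a second policy, summing (2) over locations and periods gives

$$|\boldsymbol x_t|-|\boldsymbol x_t^*|=G_t-G_t^*.\tag{3}$$

We represent discounting by random termination. After each period, the process ends with probability $1-\rho$, independently of everything else, and it always ends after period $T$. Let $\Theta$ be the last period. Expected discounted sums equal expected sums over $t\le\Theta$. Termination occurs only in the analysis and in the policy's simulations.

Fix parameters $r_1,\dots,r_n\ge1$ and let $r=\max_ir_i$. Each period $t$ consists of a geometric number of *rounds*. Round $k$ has a demand vector $\boldsymbol D_k$ and a net flow $\boldsymbol z_k$, generated as follows.

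- With probability $1-1/r$, the round is a *rehearsal*. Draw a fresh sample from the law of $\boldsymbol d_t$ given $\mathcal G_t$. Keep coordinate $i$ with probability $(r_i-1)/(r-1)$, and otherwise set it to zero. The result is $\boldsymbol D_k$, and $\boldsymbol z_k=\boldsymbol 0$.
- With probability $1/r$, the round is *real*. Then $\boldsymbol D_k=\boldsymbol d_t$ and $\boldsymbol z_k=\boldsymbol b_t-\boldsymbol d_t$. The period ends, and both $\mathcal G_{t+1}$ and the termination outcome are revealed.

The sequence $(\boldsymbol D_k,\boldsymbol z_k)$ does not depend on any repositioning decision. For a location $i$ and a level $\ell\ge0$, define the *run-out time* after round $k$ by

$$\tau_k(i,\ell)=\min\Big\{k'>k:\ \ell+\sum_{k<j<k'}z_{j,i}<D_{k',i}\Big\},$$

with $\min\emptyset=\infty$. This is the first round in which location $i$ would be short if it started with $\ell$ units and received all returns but no repositioning. It is nondecreasing in $\ell$.

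### 4.2. The Algorithm

The policy maintains a tentative allocation $\boldsymbol y$. In each round it covers all shortages on paper and then withdraws the resulting excess. Units physically move only in real rounds. For $\varepsilon\in(0,1]$, set

$$\eta=\frac{\varepsilon}{3(1+\varepsilon)},\qquad J=\Big\lceil\frac{n+1}{\eta}\Big\rceil,\qquad L=\Big\lceil\frac{\ln(2n^2)}{2\eta^2}\Big\rceil .$$

**Table 1. The Stress-Test Policy**

> Start with $\boldsymbol y=\boldsymbol x_1$. In each round $k$, belonging to period $t$:
>
> 1. Draw the type of the round. If it is real, reposition from $\boldsymbol x_t$ to $\boldsymbol y_t=\boldsymbol y$.
> 2. Observe the round. Set $m_k=|(\boldsymbol D_k-\boldsymbol y)^+|$ in a rehearsal and $m_k=|\boldsymbol h_t|$ in a real round.
> 3. Replace $\boldsymbol y$ by $\max(\boldsymbol y,\boldsymbol D_k)+\boldsymbol z_k$.
> 4. If $m_k>0$, withdraw $m_k$ from $\boldsymbol y$ in successive lots of size $\delta$. Use $\delta=m_k/J$ for divisible units and $\delta=1$ for indivisible units.
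>
> To withdraw one lot:
>
> - Let $I=\{i:y_i\ge\delta\}$ and $u_i=(i,y_i-\delta)$. If $I$ is empty, remove $\delta$ in any way that keeps $\boldsymbol y\ge\boldsymbol 0$ and skip the remaining steps.
> - Simulate $L$ fresh, independent futures. Let $\widehat W_{ij}$ be the fraction of them in which $\tau_k(u_j)>\tau_k(u_i)$.
> - Find a distribution $\mu$ on $I$ with $\sum_i\mu_i\widehat W_{ij}\le1/2$ for all $j\in I$.
> - Draw $i$ from $\mu$ and reduce $y_i$ by $\delta$.

The distribution $\mu$ exists by the argument of Lund et al. (1999). Because $\widehat W_{ij}+\widehat W_{ji}\le1$, every distribution $\nu$ satisfies $\nu^\top\widehat W\nu\le1/2$, and the minimax theorem applies. A linear program finds $\mu$.

The policy is feasible. A rehearsal preserves $|\boldsymbol y|$, and by (2) a real round ends with $|\boldsymbol y|=|\boldsymbol x_{t+1}|$.

### 4.3. The Performance Guarantee

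Our first result involves no cost parameters. It compares the moves and lost sales of the stress-test policy with those of every other policy at once.

**Theorem 1.** *In the model of Section 3, let $M,S_i$ refer to the stress-test policy and $M^*,S_i^*$ to any policy. For all $r_1,\dots,r_n\ge1$,*

$$M\ \le\ \sum_ir_iS_i\ \le\ (1+\varepsilon)\Big[2M^*+\sum_i(2r_i+\chi r)S_i^*\Big].$$

Choosing the $r_i$ to balance the two kinds of cost gives the main guarantee.

**Theorem 2.** *In the model of Section 3, the stress-test policy with $r_i=\beta_i/\underline c$ has expected cost at most*

$$(1+\varepsilon)(2+\chi\lambda)(1+\kappa)\,v^*.$$

*With divisible units, each period requires in expectation $O(r^2Hn\varepsilon^{-3}\log n)$ simulated rounds and $O(rn/\varepsilon)$ linear programs with at most $n$ variables. With indivisible units, each unit withdrawn requires in expectation $O(rH\varepsilon^{-2}\log n)$ simulated rounds and one such program.*

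Since $1+\kappa\le2\kappa$, rescaling $\varepsilon$ gives the factors in the abstract. The randomly generated benchmark instances of Benjaafar et al. (2022, Section 6.3) have $c_{ij}=1$, $\beta_i=2$, and $p_{\min}=0.7$. With these parameters, the bound is $(1+\varepsilon)\,34/7$ for any number of locations. More generally, suppose that penalties are at least $c_{\min}$ and that each move costs a handling charge plus a travel charge at most $a$ times as large. Then $\kappa\le1+a$.

## 5. A Potential Function for Comparing Policies

Fix a comparison policy, marked by stars. Its allocation $\boldsymbol y^*$ equals $\boldsymbol y_t^*$ throughout period $t$. Let $\mathcal H_k$ be the history through Step 2 of round $k$.

Let $\mathcal F_k$ be the set of functions $f:\{1,\dots,n\}\times[0,\infty)\to[0,1]$ such that

$$f(v)-f(u)\le\mathbb P\big(\tau_k(v)>\tau_k(u)\mid\mathcal H_k\big)\quad\text{for all }u,v.\tag{4}$$

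This set is convex and contains the constants 0 and 1. Each of its members is nondecreasing in the level, because $\tau_k$ is. One can read $f(i,\ell)$ as a score of how spare the unit at level $\ell$ of location $i$ is. For $\boldsymbol y,\boldsymbol y^*\ge\boldsymbol 0$, define[^2]

$$\Phi_k(\boldsymbol y,\boldsymbol y^*)=\sup_{f\in\mathcal F_k}\ \sum_i\int_{y_i^*}^{y_i}f(i,\ell)\,d\ell .$$

Because $0\le f\le1$, the following properties are immediate.

- **(P1)** $\Phi_k(\boldsymbol y,\boldsymbol y)=0$, and $(|\boldsymbol y|-|\boldsymbol y^*|)^+\le\Phi_k(\boldsymbol y,\boldsymbol y^*)\le|\boldsymbol y|$.
- **(P2)** Lowering $\boldsymbol y$ does not increase $\Phi_k$.
- **(P3)** Replacing $\boldsymbol y^*$ by $\tilde{\boldsymbol y}^*$ increases $\Phi_k$ by at most $|(\boldsymbol y^*-\tilde{\boldsymbol y}^*)^+|$.

The first lemma says that covering shortages in both systems does not raise the potential on average.

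**Lemma 1.** *For $\boldsymbol y,\boldsymbol y^*$ determined before round $k$, conditional on everything known before that round,*

$$\mathbb E\,\Phi_k\big(\max(\boldsymbol y,\boldsymbol D_k)+\boldsymbol z_k,\ \max(\boldsymbol y^*,\boldsymbol D_k)+\boldsymbol z_k\big)\le\Phi_{k-1}(\boldsymbol y,\boldsymbol y^*).$$

The second says that the lottery lowers the potential whenever our policy holds more inventory than the other, wherever that surplus lies.

**Lemma 2.** *Suppose that, before a lot is withdrawn, $|\boldsymbol y|-|\boldsymbol y^*|\ge(n+1)\delta$ in the divisible model, or $|\boldsymbol y|-|\boldsymbol y^*|\ge1$ in the indivisible model. Then the withdrawal lowers $\Phi_k(\boldsymbol y,\boldsymbol y^*)$ by at least $(1/2-\eta)\delta$ in conditional expectation.*

This hypothesis can fail, because a policy that has lost more sales has more inventory on hand. Let $U_t=(G_t^*-G_t)^+$. By (3), this is the other policy's inventory advantage in period $t$. Set $E_k=U_t$ if round $k$ is a rehearsal in period $t$, and $E_k=U_{t+1}$ if it is the real round of period $t$. The third lemma charges the advantage to the other policy's lost sales.

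**Lemma 3.** $\displaystyle \Lambda:=\mathbb E\sum_k\min(m_k,E_k)\le\chi r\sum_iS_i^*.$

Theorem 1 follows by tracking the potential. It starts at zero and stays nonnegative. It rises only through the other policy's moves and shortages, and it falls by about one half for each unit we withdraw, apart from the loss measured by $\Lambda$. Electronic Companion EC.1 gives the details.

## 6. Hardness of Approximation

The bound of Theorem 2 is linear in $\kappa$. For general costs, no efficient policy does substantially better.

**Theorem 3.** *Fix $\theta\in(0,1)$. Consider instances with the following properties:*

- *the horizon is finite, $\rho<1$, and rentals last one period;*
- *periods are independent, and their distributions have explicitly listed finite supports;*
- *the costs $c_{ij}\in\{1,\kappa\}$ satisfy the triangle inequality but need not be symmetric;*
- *$\beta_i=\kappa=(8N)^{\lceil1/\theta\rceil}$ and $N\le n$.*

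*For divisible units, and also for indivisible units, the following hold.*

*a. It is PSPACE-hard to distinguish $v^*\le N$ from $v^*\ge\kappa/4$.*

*b. Unless PSPACE = BPP, no policy with expected running time polynomial in the instance size and $\kappa$ has expected cost at most $\kappa^{1-\theta}v^*$ on all these instances.*

The instances have $p_{\min}=1$ and $\rho c_{\max}\le\beta_i$, so they satisfy both assumptions of Benjaafar et al. (2022). Their divisible versions are convex problems. Because $\kappa$ is polynomial in $n$, the hardness does not come from large numbers. On the same instances, Theorem 2 achieves the factor $(1+\varepsilon)\,2(1+\kappa)$ in polynomial time.

The proof, in Electronic Companion EC.2, has two steps. We first encode an interactive proof as a game in which a player walks through a layered graph whose nodes are opened by random draws. We then build a rental network in which a shortage must be passed from layer to layer along open nodes. Idle units record the earlier draws, so the demands can be independent over time. Splitting the shortage fractionally does not help, because doing so amounts to a randomized strategy for the player.

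## 7. Conclusion

Dynamic repositioning admits an efficient policy whose cost ratio does not depend on the size of the network or on the demand process. The ratio is determined by the spreads of the cost parameters and by the return parameter $\chi$. Its linear dependence on $\kappa$ is optimal, up to a factor $\kappa^\theta$, for general costs unless PSPACE = BPP.

Two questions remain open here. Our lower bound uses asymmetric costs, so it does not rule out a factor independent of $\kappa$ for symmetric distances. It also lets $\kappa$ grow with $n$, so it does not rule out a polynomial-time approximation scheme for fixed $\kappa$.

## Endnotes

[^1]: In the indivisible model, the operator generates the phantom returns from $\boldsymbol P_t$. Requests are served in a fixed order, so the return outcomes of all requests can be attached to the requests themselves and included in $\mathcal G_{t+1}$. They reveal nothing about later periods.

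[^2]: We use regular conditional distributions throughout. The supremum has a measurable maximizer. Indeed, the arrays that satisfy (4) at rational levels form a compact set that depends measurably on the history, and the objective is continuous on this set. The measurable maximum theorem therefore applies (Aliprantis and Border 2006, Theorem 18.19). Since $\tau_k$ is right-continuous in the level, the right-continuous regularization of a maximizing array satisfies (4) at all levels and has the same integrals.

---

# Electronic Companion

## EC.1. Proofs of Theorems 1 and 2

The policy's simulations and lottery draws are conditionally independent of future rounds. Conditioning on them therefore does not change $\mathcal F_k$. Sums over periods run to $\Theta$, and we write $S^*=\sum_iS_i^*$.

### EC.1.1. Proof of Lemma 1

Let $f\in\mathcal F_k$ attain the potential inside the expectation. Define

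$$f^\circ(i,\ell)=\begin{cases}0,&\ell<D_{k,i},\\ f(i,\ell+z_{k,i}),&\ell\ge D_{k,i}.\end{cases}$$

This is well defined because $\boldsymbol D_k+\boldsymbol z_k\ge\boldsymbol 0$. By a change of variables, that potential equals $\sum_i\int_{y_i^*}^{y_i}f^\circ(i,\ell)\,d\ell$.

Call $(i,\ell)$ *hit* if $\ell<D_{k,i}$. A hit point has $\tau_{k-1}=k$. Any other point has $\tau_{k-1}(i,\ell)=\tau_k(i,\ell+z_{k,i})>k$. We claim that

$$f^\circ(v)-f^\circ(u)\le\mathbb P\big(\tau_{k-1}(v)>\tau_{k-1}(u)\mid\mathcal H_k\big)\quad\text{for all }u,v.$$

If $v$ is hit, the left side is nonpositive. If $u$ is hit and $v$ is not, the right side is 1. If neither is hit, the claim is (4).

Let $\bar f$ be the expectation of $f^\circ$ given everything known before round $k$. The claim and the tower property give $\bar f\in\mathcal F_{k-1}$. By Fubini's theorem, the expectation in the lemma equals $\sum_i\int_{y_i^*}^{y_i}\bar f(i,\ell)\,d\ell$, which is at most $\Phi_{k-1}(\boldsymbol y,\boldsymbol y^*)$. □

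### EC.1.2. Proof of Lemma 2

The hypothesis implies $I\ne\emptyset$. Write $\Phi=\Phi_k(\boldsymbol y,\boldsymbol y^*)$ and $\langle f\rangle=\sum_i\int_{y_i^*}^{y_i}f(i,\ell)\,d\ell$. Let

$$W_{ij}=\mathbb P\big(\tau_k(u_j)>\tau_k(u_i)\mid\mathcal H_k\big),$$

with the points $u_i$ held fixed.

*Step 1: Shifting a score.* Fix $f\in\mathcal F_k$ and let $\alpha=\max_{j\in I}f(u_j)$. Set

$$\tilde f=\min(f+1-\alpha,\,1)=f+(1-\alpha)-(f-\alpha)^+.$$

This function takes values in $[0,1]$ and satisfies $\tilde f(v)-\tilde f(u)\le(f(v)-f(u))^+$. Hence $\tilde f\in\mathcal F_k$. Since $\boldsymbol y^*\ge\boldsymbol 0$,

$$\Phi\ge\langle\tilde f\rangle\ge\langle f\rangle+(1-\alpha)\big(|\boldsymbol y|-|\boldsymbol y^*|\big)-\sum_i\int_0^{y_i}\big(f(i,\ell)-\alpha\big)^+d\ell .$$

For $i\in I$, monotonicity gives $f(i,\ell)\le\alpha$ whenever $\ell\le y_i-\delta$. For $i\notin I$, we have $y_i<\delta$. The last sum is therefore at most $n\delta(1-\alpha)$.

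In the indivisible model, that sum is zero. There $\tau_k(i,\ell)$, and hence $f(i,\ell)$, depends on $\ell$ only through $\lfloor\ell\rfloor$, and $y_i=0$ for $i\notin I$.

In both models, the hypothesis of the lemma now yields

$$\min_{j\in I}\big\{\langle f\rangle+\delta(1-f(u_j))\big\}\le\Phi\qquad\text{for every }f\in\mathcal F_k.\tag{EC.1}$$

*Step 2: Separation.* As $f$ ranges over $\mathcal F_k$, the vectors $\big(\langle f\rangle+\delta(1-f(u_j))\big)_{j\in I}$ form a convex set. By (EC.1), this set misses the open orthant $(\Phi,\infty)^I$. A separating hyperplane has a nonnegative normal, which we scale to a distribution $\nu$ on $I$. Thus

$$\langle f\rangle\le\Phi-\delta+\delta\sum_j\nu_jf(u_j)\qquad\text{for every }f\in\mathcal F_k.$$

*Step 3: Withdrawing from location $i$.* By monotonicity, Step 2, and (4),

$$\Phi_k(\boldsymbol y-\delta\boldsymbol e_i,\boldsymbol y^*)\le\sup_{f\in\mathcal F_k}\big\{\langle f\rangle-\delta f(u_i)\big\}\le\Phi-\delta+\delta\sum_j\nu_jW_{ij}.$$

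*Step 4: Averaging.* The choice of $\mu$ gives

$$\sum_{i,j}\mu_i\nu_jW_{ij}\le\frac12+\max_{i,j}|\widehat W_{ij}-W_{ij}|.$$

Each $\widehat W_{ij}$ is an average of $L$ independent indicators with mean $W_{ij}$. By Hoeffding's lemma and the usual bound on the maximum of sub-Gaussian variables, the expected maximum error is at most $\sqrt{\ln(2n^2)/(2L)}\le\eta$. Combining this with Step 3 proves the lemma. □

### EC.1.3. Proof of Lemma 3

Condition on the history before a round of period $t$. This fixes $\boldsymbol y$ and $U_t$. A rehearsal is $r-1$ times as likely as a real round, and its demand is a thinned copy of $\boldsymbol d_t$. Hence

$$\mathbb E\big[\mathbf 1_{\text{rehearsal}}\min(m_k,U_t)\big]\le(r-1)\,\mathbb E\big[\mathbf 1_{\text{real}}\min(|\boldsymbol s_t|,U_t)\big].$$

Summing over rounds gives

$$\Lambda\le(r-1)\,\mathbb E\sum_t\min(|\boldsymbol s_t|,U_t)+\mathbb E\sum_t\min(|\boldsymbol h_t|,U_{t+1}).\tag{EC.2}$$

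*The case $p_{\min}>0$.* Let $\Gamma=\mathbb E\sum_tG_{t+1}^*$, which is finite because it is at most $H\,\mathbb E\sum_t|\boldsymbol d_t|$. Since $U_t\le G_t^*$ and $G_1^*=0$, (EC.2) gives $\Lambda\le r\Gamma$. In each period, at least a fraction $p_{\min}$ of the phantom rentals returns in expectation. Therefore $\Gamma\le(1-p_{\min})(\Gamma+S^*)$, and so

$$\Lambda\le rS^*(1-p_{\min})/p_{\min}.$$

*The case of Assumption 1.* Let $\bar G=G_t+|\boldsymbol s_t|$ and $\bar G^*=G_t^*+|\boldsymbol s_t^*|$ be the phantom totals just before the returns of period $t$. Put $U_t'=(\bar G^*-\bar G)^+$. Then

$$U_t'\le U_t-\min(|\boldsymbol s_t|,U_t)+|\boldsymbol s_t^*|.\tag{EC.3}$$

Before returns occur, mark an amount $\min(\bar G,\bar G^*)$ of our phantom rentals. Let $Y_t$ be the marked amount that returns in period $t$. All rentals return at the same rate $p_t$, so the conditional mean of $Y_t$ is at most that of $|\boldsymbol h_t^*|$. Thus

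$$\mathbb E\sum_tY_t\le\mathbb E\sum_t|\boldsymbol h_t^*|\le S^*.$$

We claim that

$$\min(|\boldsymbol h_t|,U_{t+1})\le Y_t\qquad\text{and}\qquad U_{t+1}\le U_t'+Y_t.\tag{EC.4}$$

To see this, note that $U_{t+1}\le(\bar G^*-\bar G+|\boldsymbol h_t|)^+$. If $\bar G\le\bar G^*$, then $|\boldsymbol h_t|=Y_t$, and both inequalities follow. If $\bar G>\bar G^*$, then $|\boldsymbol h_t|\le Y_t+\bar G-\bar G^*$, so $U_{t+1}\le Y_t$, and again both follow.

By the first part of (EC.4), the last term of (EC.2) is at most $S^*$. Telescoping (EC.3) with the second part of (EC.4), starting from $U_1=0$, gives

$$\mathbb E\sum_t\min(|\boldsymbol s_t|,U_t)\le2S^*.$$

With divisible units, $U_{t+1}=(1-p_t)U_t'\le U_t'$, and this bound improves to $S^*$. Substituting in (EC.2) gives $\Lambda\le2rS^*$ for indivisible units and $\Lambda\le rS^*$ for divisible units. □

### EC.1.4. Proof of Theorem 1

*Counting shortages.* Let $Q=\mathbb E\sum_k|(\boldsymbol D_k-\boldsymbol y)^+|$, with $\boldsymbol y$ taken at the start of round $k$. Define $Q^*$ in the same way from $\boldsymbol y^*$.

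Condition on the history before a round, and let $a=\mathbb E(d_{t,i}-y_i)^+$. The expected real shortage at $i$ in this round is $a/r$. The expected rehearsal shortage is $(r_i-1)a/r$. The same calculation applies to the comparison policy. Therefore

$$Q=\sum_ir_iS_i,\qquad Q^*=\sum_ir_iS_i^*.\tag{EC.5}$$

Both quantities are finite.

The real round of period $t$ first sets $\boldsymbol y$ to $\boldsymbol x_{t+1}+\boldsymbol h_t$. From then until the next repositioning, $\boldsymbol y$ increases only by rehearsal shortages. Hence $|(\boldsymbol y_{t+1}-\boldsymbol x_{t+1})^+|$ is at most $|\boldsymbol h_t|$ plus those shortages. In period 1, only the rehearsal shortages count. Since $\sum_t|\boldsymbol h_t|\le\sum_t|\boldsymbol s_t|$, we obtain $M\le Q$, which is the first inequality of the theorem.

Define $m_k^*$ for the comparison policy as in Step 2 of Table 1. By (2),

$$\mathbb E\sum_km_k=Q-\mathbb EG_{\Theta+1},\qquad \mathbb E\sum_km_k^*=Q^*-\mathbb EG^*_{\Theta+1}.\tag{EC.6}$$

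*The drift in one round.* We divide round $k$ into three stages.

First, replace $\boldsymbol y$ and $\boldsymbol y^*$ by $\max(\boldsymbol y,\boldsymbol D_k)+\boldsymbol z_k$ and $\max(\boldsymbol y^*,\boldsymbol D_k)+\boldsymbol z_k$. By Lemma 1, the expected potential does not increase.

Second, restore the comparison policy's true allocation. In a rehearsal, remove what was just added. In a real round, remove $\boldsymbol h_t^*$ to reach $\boldsymbol x_{t+1}^*$, and then move to $\boldsymbol y_{t+1}^*$ if the process continues. By (P3), the potential rises by at most $m_k^*$ plus the amount repositioned.

Third, withdraw our lots. By (3), the gap $(|\boldsymbol y^*|-|\boldsymbol y|)^+$ at the end of the round is $E_k$. So when $j$ lots remain, including the current one, we have $|\boldsymbol y|-|\boldsymbol y^*|\ge j\delta-E_k$.

In the divisible model, the hypothesis of Lemma 2 can fail only if $j\delta<(n+1)\delta+E_k$. Because $(n+1)\delta\le\eta m_k$, such lots have total size at most $\eta m_k+\min(m_k,E_k)$. In the indivisible model, they have total size at most $\min(m_k,E_k)$. By (P2), these lots do not increase the potential. Applying Lemma 2 to the other lots, the expected decrease in the third stage is at least

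$$\Big(\frac12-\eta\Big)\big[(1-\eta)m_k-\min(m_k,E_k)\big]\ \ge\ \frac{1-3\eta}{2}\,m_k-\frac12\min(m_k,E_k).$$

*Summing over rounds.* The potential starts at $\Phi_0(\boldsymbol x_1,\boldsymbol x_1)=0$. The comparison policy's initial move is covered by (P3). The potential lies in $[0,N]$ at the end of each round, and the number of rounds is almost surely finite. We may therefore sum the drifts and pass to the limit. With $\Phi_{\rm end}$ denoting the final potential, (EC.6) gives

$$\mathbb E\Phi_{\rm end}+\frac{1-3\eta}{2}\big(Q-\mathbb EG_{\Theta+1}\big)\le M^*+Q^*-\mathbb EG^*_{\Theta+1}+\frac{\Lambda}{2}.$$

By (P1) and (3), $\Phi_{\rm end}+G^*_{\Theta+1}\ge G_{\Theta+1}\ge0$. Hence

$$(1-3\eta)\,Q\le2M^*+2Q^*+\Lambda .$$

The theorem follows from (EC.5), Lemma 3, and $(1-3\eta)^{-1}=1+\varepsilon$. □

### EC.1.5. Proof of Theorem 2

With $r_i=\beta_i/\underline c$, we have $r_i\ge1$ and $r\le\lambda r_i$. By (1) and Theorem 1, the cost of the stress-test policy is at most

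$$c_{\max}M+\underline c\sum_ir_iS_i\ \le\ (c_{\max}+\underline c)\,(1+\varepsilon)(2+\chi\lambda)\Big(M^*+\sum_ir_iS_i^*\Big).$$

By (1), the comparison policy costs at least $\underline c\,(M^*+\sum_ir_iS_i^*)$. Taking the infimum over comparison policies gives the stated ratio.

A period has $r$ rounds in expectation. In the divisible model, each round has at most $J$ lots. In either model, each lot uses one linear program and $L$ simulated futures, and a simulated future has at most $rH$ rounds in expectation. Multiplying these counts gives the stated bounds. □

## EC.2. Proof of Theorem 3

### EC.2.1. A Path Game

A *path game* is played on a directed graph with layers $0,\dots,K$. Layer 0 consists of a root, and arcs join consecutive layers. The draws $\xi_1,\dots,\xi_K$ are independent and uniform on a finite set $\mathbb F$.

Each node $v$ in a layer $k\ge1$ has an index $j(v)\le k$ and a set $O_v\subseteq\mathbb F$. The node is *open* if $\xi_{j(v)}\in O_v$ and *closed* otherwise. The root is open. At step $k$, the player knows $\xi_1,\dots,\xi_k$ and either selects a successor in layer $k$ or resigns. She loses if she resigns or selects a closed node. She wins if she reaches an open node in layer $K$.

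**Lemma EC.1.** *For explicitly given path games, it is PSPACE-hard to distinguish games that can be won with certainty from games in which every strategy loses with probability at least $1/2$.*

*Proof.* Deciding a quantified Boolean formula with a 3-CNF matrix is PSPACE-hard. We may assume that each variable occurs at most three times. To arrange this, replace the occurrences of a variable $x$ by new innermost existential variables $x_1,\dots,x_a$, and add the implications $x\to x_1\to\dots\to x_a\to x$.

Let the resulting formula have $m$ variables. Let $\varphi$ be the product, over its clauses, of $1-\prod_{\text{literals}}(1-\text{literal})$, where $\neg x$ is written as $1-x$. Then $\varphi$ has degree at most 3 in each variable.

We recall the protocol of Shen (1992). Starting from $\varphi$, eliminate the quantifiers from the inside out, linearizing every free variable before each elimination. On a polynomial $g$ in the variable $x$, the three operators are

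$$\forall:\ g(0)g(1),\qquad \exists:\ 1-(1-g(0))(1-g(1)),\qquad \text{linearization}:\ (1-x)g(0)+xg(1).$$

There are $R=m(m+3)/2$ operators, and the result is the truth value of the formula. Every intermediate polynomial has degree at most 3 in each variable. This is because linearization raises no degree above its previous value or 1, and quantifiers act only on multilinear polynomials.

Work over a prime field $\mathbb F$ with $6R\le|\mathbb F|\le12R$. The verifier holds a claimed value, initially 1, and removes the operators from the outside in. In each round:

1. The prover sends a univariate polynomial $g$ of degree at most 3.
2. The verifier checks that the operator applied to $g$ gives the claim. For a linearization, it uses the current value of the variable.
3. The verifier draws a new uniform value for that variable and replaces the claim by the value of $g$ there.

At the end, the verifier checks the claim against $\varphi$ at the current values of the variables.

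If the formula is true, the honest prover always succeeds. If it is false, the initial claim is false. A false claim forces the prover to send an incorrect polynomial, which agrees with the correct one at no more than three points. The verifier therefore accepts with probability at most $3R/|\mathbb F|\le1/2$.

The current value of every variable is an earlier draw, whose position is fixed by the protocol. If the verifier may reread earlier draws one at a time, it needs to store only a constant number of field elements. In particular, it can evaluate $\varphi$ clause by clause while keeping a running product.

Divide the protocol into polynomially many steps. Each step either receives one message or reads one draw, old or new. A new draw at step $k$ is $\xi_k$. Let the nodes of layer $k$ be the possible memory contents after step $k$, including the message or value just received. Omit all transitions that fail a check.

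At a message step, the successors correspond to the possible messages and are always open. At a reading step, they correspond to the possible field values, and a successor is open exactly when its value equals the draw being read. Each layer has $|\mathbb F|^{O(1)}$ nodes. The player's optimal winning probability equals the prover's optimal acceptance probability, which proves the lemma. □

### EC.2.2. The Rental Network

Take a path game with $N\ge1$ non-root nodes. Create two locations $A_v$ and $B_v$ for each node $v$, and one additional location, the sink. Initially there is one unit at each $A_v$, except at the root. There are no other units.

The following moves are *cheap* and cost 1:

- $B_v\to A_v$ for every node $v$;
- $B_v\to A_u$ for every arc $(u,v)$.

All other moves are *expensive* and cost $\kappa=(8N)^{\lceil1/\theta\rceil}$. No location is both the head and the tail of a cheap move, so the triangle inequality holds. Set $\beta_i=\kappa$, $T=2K$, and $\rho=1-1/(4K)$. Then $\rho^{T}\ge1/2$.

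For $k=1,\dots,K$, demand is as follows.

- In period $2k-1$, draw $\xi_k$. For each node $v$ with $j(v)=k$ and $\xi_k\in O_v$, one customer requests a trip from $A_v$ to $B_v$.
- In period $2k$, for each node $u$ in layer $k-1$, one customer requests a trip from $A_u$ to the sink. We call this the *closing request* of $u$.

Every trip ends within its period. Rows of $\boldsymbol P_t$ that are not specified are rows of the identity matrix. The return matrices are deterministic, the periods are independent, and each period has at most $|\mathbb F|$ outcomes. The instance has polynomial size.

**A game that can be won gives $v^*\le N$.** Give the operator the draws observed so far, and let $v_0,v_1,\dots,v_K$ be the winning path. At the start of period $2k$, the node $v_k$ is known and open, so its unit is at $B_{v_k}$. Move this unit to $A_{v_{k-1}}$. For every other open node $u$ in layer $k-1$, move its unit from $B_u$ to $A_u$. The closed nodes of that layer still have their units at $A_u$.

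All requests are served, and each unit makes at most one cheap move. The cost is at most $N$. The policy is integral, and revealing the draws does not change $v^*$: a draw affects the system only through the demand of its own period, and the winning strategy can be chosen to depend only on which nodes have opened.

**A game that is lost with probability at least $1/2$ gives $v^*\ge\kappa/4$.** Fix any policy, with possibly fractional flows. For an arc $(u,v)$ with $v$ in layer $k$, let $F_{uv}$ be the total flow from $B_v$ to $A_u$ in periods up to $2k$. It is determined by $\xi_1,\dots,\xi_k$ and the policy's random choices.

Put $o_v=\sum_uF_{uv}$ for each non-root node $v$, and $o_{\rm root}=1$. Let $w_v$ be the total, over the horizon, of the lost sales at $A_v$ and the expensive flows into $A_v$ or $B_v$. The discounted cost is at least $(\kappa/2)\sum_vw_v$.

If $v$ is closed, then $B_v$ receives inventory only through expensive moves. Hence

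$$o_v\le w_v\qquad\text{for every closed }v.\tag{EC.7}$$

Next, let $u$ lie in layer $k-1<K$, and consider the pair $\{A_u,B_u\}$ up to period $2k$. No customer brings a unit into this pair from outside. Cheap moves bring in $\sum_vF_{uv}$. A non-root pair starts with one unit, sends out at least $o_u$ by cheap moves, and faces its closing request. The root pair starts empty and faces its closing request. In both cases, conservation of inventory gives

$$o_u\le\sum_vF_{uv}+w_u.\tag{EC.8}$$

Now define a randomized strategy for the path game. The player simulates the policy on the observed draws. At node $u$, she selects the successor $v$ with probability

$$\frac{F_{uv}}{\max\{o_u,\ \sum_{v'}F_{uv'}\}},$$

where $0/0=0$. She resigns with the remaining probability. This strategy uses only the information available at each step.

Condition on all draws and on the policy's random choices. Let $\pi_v$ be the probability that the player selects $v$, with $\pi_{\rm root}=1$. Induction on the layers gives $\pi_v\le o_v$.

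By (EC.7), the probability that she loses by selecting a given closed node $v$ is at most $w_v$. By (EC.8), the probability that she resigns at a given open node $u$ is at most $(o_u-\sum_vF_{uv})^+\le w_u$. Every node is either open or closed, so her conditional probability of losing is at most $\sum_vw_v$.

Taking expectations gives $\mathbb E\sum_vw_v\ge1/2$. The policy therefore costs at least $\kappa/4$. Together with Lemma EC.1, this proves part (a) for both models.

### EC.2.3. Proof of Part (b)

Suppose a policy achieves the factor $\kappa^{1-\theta}$ in expected polynomial time. If $v^*\le N$, its expected cost is at most $\kappa^{1-\theta}N\le\kappa/8$. If $v^*\ge\kappa/4$, its expected cost is at least $\kappa/4$.

The cost of a single run lies between 0 and $\kappa T(2N+1)$. By Hoeffding's inequality, polynomially many simulated runs distinguish the two cases with error probability at most $1/10$. Stopping the computation at ten times a polynomial bound on its expected running time adds at most $1/10$ to the error. By part (a), PSPACE is then contained in BPP. Since BPP is contained in PSPACE, the two classes are equal. □
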